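# Iterate or Eliminate: Tight I/O Bounds for Smooth, Componentwise Accurate Straight-Line Linear Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication lower bounds for dense linear solvers are usually proved for one computation graph, such as that of LU factorization. They leave open whether another algorithm could solve a single $N\times N$ system $Ax=b$ with less data movement. We settle this question, up to constant factors, for componentwise accurate algorithms that are straight-line and smooth near $A=I$, in the standard rounding model without underflow. Cancellation, recomputation, and arbitrary smooth local operations are allowed.

With fast memory of size $M$, even one component of $x$ costs $\Omega(N^3/\sqrt M)$ transfers. On $P$ processors with $M\le cN^2/P^{2/3}$, for an absolute constant $c>0$, some processor receives $\Omega(N^3/(P\sqrt M))$ words. More generally, suppose that an additional error $O(\|A-I\|^{\ell+1})$ is tolerated, where $18\le\ell\le N$. The sequential cost is then $\Omega(N^2\min\{\ell,N/\sqrt M\})$, and the total parallel cost, in the same memory range, is $\Omega(\ell N^2/\sqrt M)$. Jacobi iteration or Gaussian elimination attains each bound, provided that $M$ lies between a constant and $N^2$ and, in parallel, $PM$ is at least a constant multiple of $N^2$.

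## 1 Introduction

Moving a word between memories is often far more expensive than computing with it. Algorithms for dense linear algebra are therefore compared by their I/O cost, and lower bounds tell us when to stop looking for better ones. The linear solve is a central case, since it is the usual reason for factoring a matrix.

The study of such bounds began with the pebble game of Hong and Kung [13]. Geometric arguments extended it to parallel machines and to classical factorizations [1, 14], and later work automated the derivation [18, 21]. Kwasniewski et al. [17] obtained the leading term $\frac23N^3/(P\sqrt M)$ for parallel LU factorization. They also gave a schedule, COnfLUX, whose leading term is $N^3/(P\sqrt M)$.

These results optimize the schedule of a prescribed set of operations. A user who wants $x$ need not perform those operations. The solver could iterate, precondition, multiply blocks by Strassen's method and then refine, or send encoded data. Some restriction on accuracy is necessary for the classical bound to survive, because fast matrix multiplication gives normwise stable solvers [7] and communicates less [2]. We impose componentwise accuracy, and only on a family of matrices for which elimination provides it.

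Even then, the existing arguments do not apply. A factorization contains a matrix product, so its $N^2$ outputs identify $N^3$ products to count. A solve has only $N$ outputs, and no comparable list of compulsory products.

We count paths instead. Rounding errors force an accurate solver to assemble the short paths between two indices without help from cancellation (Section 3). It can join pieces in the interior of a path, as elimination does, or advance from the two ends, as iteration does. We bound the progress that a given amount of communication buys in each way (Section 4) and combine the two bounds (Section 5).

For smooth straight-line programs, and in the parameter ranges of Theorem 1, the contributions are:

- A lower bound of $\Omega(N^3/(P\sqrt M))$ words at some processor for one componentwise accurate component of one linear system.
- Sequential and parallel lower bounds for approximate solvers, as a function of their order of accuracy $\ell$.
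- The conclusion that Jacobi iteration or elimination always minimizes total I/O up to a constant factor (Section 6).

We do not determine the leading constant, and the constant in our proof is very small.

## 2 Background

### 2.1 Machine Model

We use the two machines of [17]. A program is a computational directed acyclic graph (cDAG), and each vertex occupies one word. A processor may compute a vertex when all its predecessors are in that processor's fast memory. Computing, recomputing, and discarding are free.

**Sequential machine.** There is one fast memory of $M$ words, initially empty. An unlimited slow memory initially holds the inputs. The cost $Q$ is the number of loads and stores.

**Parallel machine.** There are $P$ fast memories of $M$ words each and no slow memory. The inputs may be placed in any way, with replication. A transfer copies one word between two memories. The cost $Q$ is the *total* number of transfers, so some processor receives at least $Q/P$ words. No load balance is assumed.

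### 2.2 Input Programs

Fix $N\ge4$ and distinct indices $s,t\in\{1,\dots,N\}$. We test a solver only on the systems

$$A=I-Y,\qquad b=\text{the $s$-th unit vector},$$

where $Y$ is small, symmetric, and nonnegative, with zero diagonal. These matrices are positive definite and diagonally dominant. We index the entries $y_e$ of $Y$ by the edges $e$ of the complete graph on the $N$ indices, and put $\|Y\|=\max_e y_e$. On this family, each input vertex holds a constant or some $-y_e$.

A non-input vertex $v$ with predecessors $w_1,\dots,w_k$ has a function $f_v$. Its computed value is

$$\hat v=(1+\delta_v)\,f_v(\hat w_1,\dots,\hat w_k),\qquad |\delta_v|\le u .$$

This is the standard rounding model [12], in which an error bound must hold for all admissible $\delta$. Copies of a word are exact.

The *base value* $\mu_v$ is the value of $v$ at $Y=0$, $\delta=0$. A cDAG is **smooth** if every $f_v$ is $C^\infty$ near the base values of its arguments. The functions and their numbers of arguments are otherwise arbitrary. One vertex may thus represent a long exact local computation that is rounded once.

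**Note.** *The class contains all straight-line programs over $+,-,\times,\div,\sqrt{\ }$ whose divisors are nonzero and whose radicands are positive at $Y=0$. It also covers a branching code if the operations feeding its output form one such cDAG for all small $Y$ and $\delta$. Partial pivoting qualifies, because it exchanges no rows near $I$. Methods that sort or rescale according to off-diagonal magnitudes are not covered. Neither are methods that divide by a residual norm vanishing at $Y=0$, as conjugate gradients does.*

### 2.3 Accuracy

Let $\Phi(Y)$ be the largest value of $\prod_{e\in\pi}y_e$ over simple $s$–$t$ paths $\pi$. We write $\asymp$ for equality up to positive factors independent of $Y$ and $\delta$. Lemma 1 shows that $x_t\asymp\Phi$.

**Definition.** An output vertex $o$ is **accurate to order $\ell$** if there are $u,\eta>0$ and $\kappa\ge1$ such that

$$\kappa^{-1}\Phi(Y)-\kappa\|Y\|^{\ell+1}\;\le\;|\hat o|\;\le\;\kappa\,\Phi(Y)+\kappa\|Y\|^{\ell+1} \tag{1}$$

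whenever $\|Y\|\le\eta$ and all $|\delta_v|\le u$. The constants may depend on $N$ and on the cDAG.

Thus only the order of magnitude of $x_t$ is required, up to a truncation error. The usual componentwise guarantees are stronger.

**Lemma 1.** *For small $Y$, we have $x_t\asymp\Phi$. Let $\theta<1$. An output is accurate to every order if one of the following holds for all small $Y$ and $\delta$.*

1. *It approximates $x_t$ with relative error at most $\theta$.*
2. *It is $\hat x_t$, where $(A+\Delta A)\hat x=b+\Delta b$ with $|\Delta A|\le\theta|A|$ and $|\Delta b|\le\theta|b|$.*
3. *It is $\hat U_{N-1,N}$, where $(s,t)=(N-1,N)$ and the computed LU factors satisfy $|A-\hat L\hat U|\le\theta|\hat L||\hat U|$.*

*Proof.* The Neumann series expresses $x_t$ as the total weight of all $s$–$t$ walks, so $x_t\ge\Phi$. There are at most $N^k$ walks of length $k$. Each contains a simple $s$–$t$ path, and so has weight at most $\Phi\|Y\|^{\max(0,k-N)}$. Summing over $k$ gives $x_t\asymp\Phi$ and case 1.

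In case 2, divide each perturbed equation by its diagonal entry. Every edge weight changes by a factor between $(1-\theta)/(1+\theta)$ and its inverse, and the same argument applies.

In case 3, we can write $a_{ij}=\sum_k(1+\varepsilon_{ijk})\hat L_{ik}\hat U_{kj}$ with $|\varepsilon_{ijk}|\le\theta$. We claim that $\hat U_{ii}\asymp1$ and that, for $j>i$, both $-\hat U_{ij}$ and $-\hat L_{ji}$ are $\asymp$ the largest weight of an $i$–$j$ path with interior indices below $i$. This follows by induction on $i$. The corrections to the diagonal are $O(\|Y\|^2)$, and the terms of each off-diagonal recurrence have one sign. A path splits at its largest interior index $k$ into the two paths represented by $\hat L_{ik}$ and $\hat U_{kj}$. Conversely, a concatenation of two such paths contains an admissible path of at least the same weight. ∎

### 2.4 Segments

Fix a schedule, list its moves in an order consistent with their dependencies, and stop it when $o$ is computed. Cut the timeline of each processor after every $M$-th transfer in which it takes part. Each resulting *segment* $\sigma$ has two kinds of *events*.

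- Its **arrivals** are the words present at its start and the words it loads or receives.
- Its **departures** are the words it stores or sends, the words it leaves in memory for the next segment, and $o$ if it computes $o$.

We give the events distinct times, with each departure before the corresponding arrival. The arrivals that describe the initial placement are called *initial* and come first. Two facts follow directly from the rules.

**(S1)** Every arrival of a non-input vertex is preceded by a departure of that vertex.

**(S2)** If $v$ departs from $\sigma$, then every cDAG path from an input to $v$ contains a vertex, possibly $v$, that arrived in $\sigma$ earlier.

A segment has at most $3M$ events. There are at most $PM$ initial events, and none on the sequential machine. There are at most $2Q/M$ cuts, and each creates at most $2M$ events. Hence the number of non-initial events is at most

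$$R=6Q+1 .$$

## 3 General I/O Lower Bounds

We first state the main result.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let a smooth cDAG have an output accurate to order $\ell\le N$, where $N\ge 4$.*

*(a) If $\ell\ge3$, every sequential schedule satisfies*
$$Q\ge cN^2\min\Big\{\ell,\frac N{\sqrt M}\Big\}.$$

*(b) If $\ell\ge18$ and $M\le cN^2/P^{2/3}$, every parallel schedule satisfies*
$$Q\ge c\,\frac{\ell N^2}{\sqrt M}.$$

Taking $\ell=N$ gives the bound for componentwise accurate solvers.

**Corollary 1.** *Let $N\ge18$. A smooth cDAG with any of the guarantees in Lemma 1 needs at least $cN^3/\sqrt M$ sequential transfers. If $M\le cN^2/P^{2/3}$, then in every parallel schedule some processor receives at least $cN^3/(P\sqrt M)$ words.*

The rest of this section reduces Theorem 1 to a statement about ordered pairs of indices.

### 3.1 Rounding Errors Rule Out Cancellation

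Call a non-input vertex *small* if its base value is zero. By (1), the output has base value zero. It cannot be an input when $\ell\ge2$, so it is small.

For small $v$, modify $f_v$ in two ways. Fix every argument that is a constant input, or has a nonzero base value, at its base value. Substitute $-y_e$ for each off-diagonal input. Let $g_v$ be the Taylor series of the result at zero. Its variables are the small predecessors of $v$ and some of the $y_e$, and it has no constant term.

A **derivation** at $v$ is a tree with root labelled $v$, built as follows. Choose a monomial with nonzero coefficient in $g_v$, and create one child for each factor, with multiplicity. A factor $y_e$ gives a leaf, labelled by an input predecessor holding $-y_e$. A factor $w$ gives the root of a derivation at $w$.

The *yield* of a node is the multiset of edges at the leaves of its subtree. Let $\mathcal Y(v)$ be the set of yields of derivations at $v$.

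**Lemma 2.** *If $o$ is accurate to order $\ell$, then:*

**(Y1)** *every member of $\mathcal Y(o)$ of size at most $\ell$ contains an $s$–$t$ path;*

**(Y2)** *every simple $s$–$t$ path with at most $\ell$ edges belongs to $\mathcal Y(o)$.*

*Proof.* Fix an edge set $Z$ and put $y_e=0$ outside $Z$. We choose the rounding errors. Each non-input vertex with $\mu_v\ne0$ is rounded to exactly $\mu_v$. Each small vertex gets a fixed factor $\tau_v=1+\delta_v\in[1-u,1+u]$. These choices are admissible for small $Y$, because all unrounded values tend to their base values as $Y\to0$.

The value of a small vertex $v$ is now a smooth function of $y$. Its Taylor series $F_v$ has coefficients polynomial in $\tau$, and
$$F_v=\tau_v\,g_v\big(y,(F_w)_w\big).$$
Let $\nu(v)$ be the least size of a member of $\mathcal Y(v)$ supported in $Z$, or $\infty$ if there is none. We claim that $\nu(v)$ is the lowest degree in $y$ of a nonzero term of $F_v$.

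Proceed in topological order. Give $y_e$ weight $1$ for $e\in Z$, and give each small predecessor $w$ weight $\nu(w)$. Delete the $y_e$ with $e\notin Z$ and the predecessors of infinite weight, whose series vanish. Then $\nu(v)$ is the least weight of a remaining monomial of $g_v$. If none remains, $F_v=0$.

Otherwise, the terms of least weight form a nonzero polynomial $G$. Let $L_w$ be the part of $F_w$ of lowest degree in $y$. The part of $F_v$ of degree at most $\nu(v)$ is $\tau_vG(y,(L_w)_w)$. Each $L_w$ is $\tau_w$ times a nonzero polynomial in $y$ and earlier $\tau$ variables. It is therefore transcendental over the field generated by $y$ and those variables, and that field contains all earlier $L_{w'}$. So the $y_e$ and the $L_w$ are algebraically independent, and $G(y,(L_w)_w)\ne0$. This proves the claim.

If $Z$ contains no $s$–$t$ path, then (1) gives $|\hat o|\le\kappa\|Y\|^{\ell+1}$ for all small nonnegative $y$ and all $\tau$ in a box. All terms of $F_o$ of degree at most $\ell$ must vanish, so $\nu(o)>\ell$. This proves (Y1).

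Now let $Z$ be a simple $s$–$t$ path with $k\le\ell$ edges, and put $y_e=\varepsilon$ on $Z$. The lower bound in (1) gives $\nu(o)\le k$. So some yield of size at most $k$ is supported in $Z$. By (Y1), it equals $Z$. ∎

**Intuition.** *Each stored word carries its own unknown rounding factor. Leading terms that come from different words therefore cannot cancel for all roundings.*

### 3.2 Every Vertex Has Few Endpoints

A vertex may have a huge family of unrelated yields. We show that, on a random set of indices, few indices can be endpoints of the yields that matter.

Let $V=\{1,\dots,N\}\setminus\{s,t\}$, let $\varphi:2^V\to\{0,1\}$, and let $W\subseteq V$. Call $i\in W$ **decisive** if there are $S\subseteq W\setminus\{i\}$ and $\beta\in\{0,1\}$ such that

$$\varphi(S\cup O)=\beta,\qquad \varphi(S\cup\{i\}\cup O)=1-\beta\qquad\text{for all }O\subseteq V\setminus W .$$

Let $D(\varphi,W)$ be the set of decisive indices. It can only grow when $W$ grows.

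**Lemma 3.** *If $W$ contains each index independently with probability $1/64$, then $\mathbb E\,|D(\varphi,W)|^3\le1/8$ for every $\varphi$.*

*Proof.* For a family $\mathcal F\subseteq2^U$, call $O\subseteq U$ *free* if some $S\subseteq U\setminus O$ satisfies $S\cup O'\in\mathcal F$ for all $O'\subseteq O$. The reverse Sauer inequality [3] says that there are at most $|\mathcal F|$ free sets.

We recall its proof. Split $\mathcal F$ according to one element into families $\mathcal F_0,\mathcal F_1$ on the remaining elements. Free sets avoiding that element are free for $\mathcal F_0\cup\mathcal F_1$. Free sets containing it become, on its removal, free for $\mathcal F_0\cap\mathcal F_1$. Induction bounds their total number by $|\mathcal F_0\cup\mathcal F_1|+|\mathcal F_0\cap\mathcal F_1|=|\mathcal F|$.

Choose $U\subseteq V$ uniformly, and then $Z\subseteq U$ uniformly. For $i\notin U$, let $\mathcal F_i$ consist of the sets $S\subseteq U$ for which $T\mapsto\varphi(S\cup T)$, on subsets $T\subseteq V\setminus U$, is the indicator of $i\in T$ or its complement. These families are disjoint.

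If $i\notin U$ and $i\in D(\varphi,Z\cup\{i\})$, then $U\setminus Z$ is free for $\mathcal F_i$. Given $U$, the expected number of such $i$ is therefore at most $\sum_i|\mathcal F_i|/2^{|U|}\le1$.

The event $i\notin U$ has probability $1/2$. Conditioned on it, $Z$ is a random subset of $V\setminus\{i\}$ of density $1/4$. Hence a random set $W_1$ of density $1/4$ satisfies
$$\sum_i\Pr[\,i\in D(\varphi,W_1)\mid i\in W_1\,]\le2,$$
that is, $\mathbb E|D(\varphi,W_1)|\le1/2$.

Finally, write $W=W_1\cap W_2\cap W_3$ with three independent sets of density $1/4$. By monotonicity, $|D(\varphi,W)|^3\le\prod_k|D(\varphi,W_k)|$. Take expectations. ∎

For $S\subseteq V$, let $\operatorname{cut}(S)$ be the set of edges between $S\cup\{s\}$ and the remaining indices. For small $v$, put $\varphi_v(S)=1$ if some member of $\mathcal Y(v)$ of size at most $\ell/2$ avoids $\operatorname{cut}(S)$, and $\varphi_v(S)=0$ otherwise. Define
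$$D_v=D(\varphi_v,W)\cup\{s,t\}.$$
A **test path** is a simple $s$–$t$ path with at most $\ell/2$ edges and all interior indices in $W$.

**Lemma 4.** *Take a derivation at $o$ whose yield is a test path $\pi$. If a node labelled by a small vertex $v$ has yield $J$, then every maximal subpath of $J$ has both endpoints in $D_v$.*

*Proof.* Suppose that $\operatorname{cut}(S)$ meets $\pi$ in a single edge $e$. If $e\notin J$, then $J$ shows that $\varphi_v(S)=1$. If $e\in J$, then $\varphi_v(S)=0$. Otherwise we could replace the subtree at the node and obtain a member of $\mathcal Y(o)$ of size at most $\ell$ that avoids the cut, contrary to (Y1).

Let $i\ne s,t$ be an endpoint of a maximal subpath of $J$. Exactly one of the two edges of $\pi$ at $i$ lies in $J$. Let $S$ be the set of interior indices that precede $i$ on $\pi$. For any $O\subseteq V\setminus W$, the set $\operatorname{cut}(S\cup O)$ meets $\pi$ only in the edge entering $i$. Likewise, $\operatorname{cut}(S\cup\{i\}\cup O)$ meets $\pi$ only in the edge leaving $i$. So $i$ is decisive. ∎

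### 3.3 Links

A **link** is an ordered pair of distinct indices. It is *inner* if both lie in $W$. The links of a small vertex $v$ are all such pairs from $D_v$. The links of an input holding $-y_{\{i,j\}}$ are $(i,j)$ and $(j,i)$. Other vertices have no links.

Replace every event by a consecutive run of *link events*, one for each link of its vertex. Given a simple directed path $\pi$, we define the **realized** link events by induction on time.

- An arrival of $(i,j)$ is realized if $(i,j)$ is an arc of $\pi$, or if a realized departure of $(i,j)$ precedes it.
- A departure of $(i,j)$ from $\sigma$ is realized if there are indices $i=i_0,\dots,i_r=j$, with $r\ge1$, such that each $(i_{k-1},i_k)$ has an earlier realized arrival in $\sigma$. We call these links a *tiling*.

If $(i,j)$ is realized, then $i$ precedes $j$ on $\pi$. We say that the link *spans* the arcs between them.

**Lemma 5.** *Every test path, directed from $s$ to $t$, realizes a departure of $(s,t)$.*

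*Proof.* Fix a derivation of the path, using (Y2). Consider an event of a vertex $v$, a node labelled $v$, and a maximal subpath from $i$ to $j$ of that node's yield. The event has the link $(i,j)$, by definition for inputs and by Lemma 4 otherwise. We show by induction on time that this link event is realized.

For an arrival, either $v$ is an input and $(i,j)$ is an arc, or (S1) supplies an earlier realized departure.

For a departure from $\sigma$, consider the topmost nodes of the subtree whose labels arrived in $\sigma$ earlier. By (S2), their yields partition the yield of the node. Their maximal subpaths between $i$ and $j$ give a tiling.

Apply this to the departure of $o$. ∎

From here on, only the link events matter. Table 1 lists the quantities that we use.

| Symbol | Meaning |
|---|---|
| $n$ | size of $W$ |
| $m_\sigma$ | number of link events in segment $\sigma$ |
| $q_\sigma$ | number of non-initial link events in $\sigma$ |
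| $\Gamma$ | $\sum_\sigma m_\sigma^{3/2}$ |
| $\Lambda$ | $\sum_\sigma m_\sigma$ on the sequential machine, $\sum_\sigma q_\sigma\sqrt{m_\sigma}$ on the parallel machine |

*Table 1: Notation for Sections 4 and 5.*

## 4 Data Reuse Across Segments

Throughout this section, $W$ is fixed. We repeatedly use

$$\frac{(n-k)!}{n!}\le\Big(\frac{\mathrm e}{n}\Big)^k\qquad(0\le k\le n). \tag{2}$$

It holds because the $k$ largest factors of $n!$ have geometric mean at least $(n!)^{1/n}\ge n/\mathrm e$.

### 4.1 Case I. Joining Pieces in the Interior

Call an arc of a path **covered** if it is spanned by a realized inner link that spans at least two arcs.

**Lemma 6.** *Let $\pi$ be a uniformly random ordering of $W$, viewed as a directed path. The expected number of covered arcs is at most $2^{12}\,\Gamma/n^2$.*

*Proof.* We may assume $\Gamma\le2^{-12}n^3$, since the claim is trivial otherwise. Put $z=8/n$. Then $z\sqrt{m_\sigma}\le1/2$ for all $\sigma$.

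**Revealing the path.** We process the inner link events in time order and maintain a set $K$ of revealed arcs of $\pi$, initially empty. The maximal paths of $(W,K)$, including single indices, are called *fragments*.

The current *gap* of a link $(i,j)$ is the pair $(i^*,j^*)$, where $i^*$ is the last index of the fragment of $i$, and $j^*$ is the first index of the fragment of $j$. If the link spans exactly one unrevealed arc, that arc is its gap.

At an arrival, we record the current gap as the *label* of that arrival.

At a departure from $\sigma$ with gap $(i^*,j^*)$, a *chain* is a sequence $(i_1,j_1),\dots,(i_r,j_r)$, with $r\ge2$, such that:

- every pair is the label of an earlier arrival in $\sigma$;
- $i_1=i^*$ and $j_r=j^*$;
- for each $k<r$, some current fragment begins at $j_k$ and ends at $i_{k+1}$.

No pair of a chain is in $K$, since each starts at the last index of a fragment. At most one chain consists of arcs of $\pi$. If there is one, we add its arcs to $K$.

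After a realized event has been processed, its link spans at most one unrevealed arc. For arrivals this follows at once by induction. For a departure, every unrevealed arc that it spans is the label of an arrival in its tiling. If there are two or more such arcs, they form a chain and are revealed.

Consequently, each covered arc belongs to the final set $K$ or is adjacent to an arc of $K$. There are at most $3|K|$ covered arcs.

**Weighing the choices.** Call a two-pair chain *stale* if it was already a chain at an earlier departure. A stale chain is never added: had it consisted of arcs of $\pi$, it would have been revealed the first time. Give each non-stale chain of $r$ pairs the weight $z^r$.

Fix a run of the process and a segment $\sigma$, and write $m=m_\sigma$. We claim that the total weight over all departures of $\sigma$ is at most $19z^2m^{3/2}$.

First consider $r\ge3$ at one departure. Let $B$ be the $0/1$ matrix, indexed by current fragments, that records whether an available label leads from the end of one fragment to the start of another. It has at most $m$ ones, so $\|B\|_2\le\sqrt m$. Its rows and columns have Euclidean norm at most $\sqrt n$. Every entry of $B^r$ is therefore at most $n\,m^{(r-2)/2}$, and these chains have total weight at most
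$$\sum_{r\ge3}n\,m^{(r-2)/2}z^r\le2nz^3\sqrt m=16z^2\sqrt m .$$
Over at most $m$ departures, this gives $16z^2m^{3/2}$.

Now consider $r=2$. Let $d^+$ and $d^-$ be the out- and in-degrees in the graph of all labels that $\sigma$ receives during the run. At a given departure, either pair of a chain determines the other. Departures with $\min\{d^+(i^*),d^-(j^*)\}\le\sqrt m$ thus contribute at most $m^{3/2}$ chains in total.

For the remaining departures, there are at most $\sqrt m$ possible values of $i^*$, and at most $\sqrt m$ of $j^*$. Fix such a pair. Its non-stale chains, over the whole run, correspond to distinct fragments. Each of these begins at an out-neighbor of $i^*$ and ends at an in-neighbor of $j^*$.

Every fragment that ever occurs is the latest fragment with its first index or the latest fragment with its last index. Indeed, if it is ever absorbed, an arc is attached at one of its ends, and that index never plays the same role again. The pair therefore contributes at most $d^+(i^*)+d^-(j^*)$ chains. Summing over the pairs gives at most $2m^{3/2}$, which proves the claim.

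**Counting transcripts.** The *transcript* of a run lists which chain, if any, is added at each departure. The chains at a departure, and which of them are stale, depend only on the transcript so far.

If their total weight is $\lambda$, assign probability $z^r/(1+\lambda)$ to each non-stale chain of $r$ pairs, and $1/(1+\lambda)$ to adding nothing. The products of these probabilities sum to at most one over the transcripts $T$ that occur. Since $1+\lambda\le\mathrm e^\lambda$, the claim gives
$$\sum_Tz^{|K(T)|}\le\exp(19z^2\Gamma).$$

A transcript $T$ occurs only if $\pi$ contains $K(T)$. This has probability $(n-|K(T)|)!/n!$. By (2) and $\mathrm e^2<8$,
$$\mathbb E\,\mathrm e^{|K|}\le\sum_T(\mathrm e^2/n)^{|K(T)|}\le\exp(1216\,\Gamma/n^2).$$
Jensen's inequality gives $\mathbb E|K|\le1216\,\Gamma/n^2$, and $3\cdot1216<2^{12}$. ∎

**Intuition.** *With $m$ words, a segment can try about $m^{3/2}$ ways to join two unknown arcs. Each succeeds with probability about $1/n^2$. This recovers the usual surface-to-volume ratio without an iteration space.*

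### 4.2 Case II. Advancing from the Ends

If few arcs are covered, most of a path must be traversed from $s$ or from $t$, a few arcs at a time.

**Lemma 7.** *Let $g$ be an integer with $1\le g\le n/8$. Suppose that every simple $s$–$t$ path with $8g$ interior indices, all in $W$, realizes a departure of $(s,t)$. If $\Gamma\le2^{-19}n^3$, then $\Lambda\ge2^{-16}gn^2$.*

*Proof.* Put $h=8g$. Let $\pi=(s,p_1,\dots,p_h,t)$, where $(p_1,\dots,p_h)$ is a uniformly random sequence of distinct indices of $W$.

**Good windows.** Split $p_1,\dots,p_h$ into $g$ consecutive *windows*, each with eight indices and seven arcs. A window is *bad* if one of its arcs is covered, or if three consecutive arcs of it all arrive as links in one segment. Otherwise it is *good*.

A random ordering of $W$ contains $\lfloor n/h\rfloor\ge n/(2h)$ disjoint blocks distributed as $(p_1,\dots,p_h)$. A tiling of an inner link uses only inner links. So an arc covered for the path formed from a block is also covered for the whole ordering. By Lemma 6, the expected number of covered arcs of $\pi$ is at most
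$$\frac{2h}n\cdot\frac{2^{12}\Gamma}{n^2}\le\frac g8 .$$

The first and third of three consecutive arcs involve four distinct indices. By (2), the probability that both arrive in a common segment is at most
$$(\mathrm e/n)^4\sum_\sigma m_\sigma^2\le\mathrm e^4\,\Gamma^{4/3}/n^4<1/40 .$$
A window has five such triples. The expected number of bad windows is thus at most $g/4$. With probability at least $1/2$, at least $g/2$ windows are good.

**Legs.** Take the earliest realized departure of $(s,t)$. Its tiling has at least two links, since a tiling by one link would require an earlier realized departure. The tiling consists of a link $(s,p_a)$, a possibly empty sequence of inner links, and a link into $t$. We call the part spanned by the inner links the *middle piece*.

If $a>1$, take the earliest realized departure of $(s,p_a)$. Its tiling consists of an arrival of some $(s,p_{a'})$, with $1\le a'<a$, followed by inner links. Call the subpath from $p_{a'}$ to $p_a$ a *left leg*. Associate with it the segment of this departure and the time interval from that arrival to this departure. Repeat with $a'$ until $p_1$ is reached.

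The time intervals of the left legs are disjoint and increase from $s$ toward the middle. Define *right legs* symmetrically, using links into $t$. The legs and the middle piece partition the arcs from $p_1$ to $p_h$ into *pieces*. Each piece is tiled by realized inner links that arrive in one segment.

An uncovered arc is itself a link in the tiling of its piece. A piece therefore meets a good window in at most two arcs, and at least four pieces meet the window. If the second of them is a left leg, select it. Otherwise the second-to-last is a right leg, and we select that. The selected leg has one or two arcs and avoids the first and last indices of the window.

Put $k=\lceil g/4\rceil$. With probability at least $1/2$, at least $k$ selected legs lie on the same side. We treat the left side; the right side is symmetric.

**Tickets.** We construct a family of *tickets* that does not depend on $\pi$. Each ticket has a time and a sequence of $r+1$ indices, with $r\in\{1,2\}$. Its weight is $(\mathrm e/n)^{r+1}$. The family will have two properties.

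1. Its total weight is at most $\lambda:=8\Lambda/n^2$.
2. Each selected left leg begins with the sequence of some ticket, and the times of these tickets strictly increase along $\pi$.

*Sequential machine.* Create a ticket for each segment and each inner link that arrives in it. Its time is the position of the segment in the schedule. The total weight is at most $\mathrm e^2\sum_\sigma m_\sigma/n^2$, which gives property 1.

Match each selected left leg with the ticket of its first arc in its segment. The times do not decrease. If two were equal, all legs between the two would belong to the same segment. At least five consecutive arcs of the earlier window would then arrive in that segment, although the window is good. This proves property 2.

*Parallel machine.* Fix $\sigma$. Let $H$ be the $0/1$ adjacency matrix of the inner links that arrive in $\sigma$, so $\|H\|_2\le\sqrt{m_\sigma}$. Let $\alpha_i$ count the non-initial arrivals of $(s,i)$ in $\sigma$, and let $\beta_j$ count the departures of $(s,j)$ from $\sigma$.

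For each $i,j\in W$, merge these two lists of events by time. Mark every departure that immediately follows an arrival in the merged list. There are at most $\min\{\alpha_i,\beta_j\}\le\sqrt{\alpha_i\beta_j}$ marks. Create a ticket for each mark and each walk of $r\in\{1,2\}$ arcs from $i$ to $j$ in $H$. Its time is that of the marked departure.

The number of tickets of $\sigma$ with $r$ arcs is at most
$$\sum_{i,j}\sqrt{\alpha_i}\,(H^r)_{ij}\sqrt{\beta_j}\le m_\sigma^{r/2}q_\sigma .$$
Since $\sqrt{m_\sigma}\le2^{-19/3}n$, their total weight is at most $8q_\sigma\sqrt{m_\sigma}/n^2$. This gives property 1.

A selected left leg from $i$ to $j$ has $i\ne p_1$. Its realized arrival of $(s,i)$ therefore follows a departure and is not initial. So there is a mark for $(i,j)$ inside the time interval of the leg. The intervals are disjoint and increasing, which gives property 2.

**Union bound.** There are at most $2^g\le16^k$ choices of $k$ windows, and at most $8^k$ choices of starting positions in them. By (2), a given sequence of $k$ tickets matches $\pi$ at these positions with probability at most the product of the weights. Over all sequences with strictly increasing times, these products sum to at most $\lambda^k/k!$. Counting both sides,
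$$\frac12\le2\cdot\frac{(128\lambda)^k}{k!}\le2\Big(\frac{128\,\mathrm e\,\lambda}{k}\Big)^k .$$
Hence $\lambda\ge k/(512\,\mathrm e)\ge2^{-13}g$, that is, $\Lambda\ge2^{-16}gn^2$. ∎

**Intuition.** *To advance a constant number of arcs along an unknown path, a sequential machine must scan a constant fraction of the matrix. A parallel machine can leave the matrix in place, but each word it moves serves only about $\sqrt M$ entries.*

## 5 Deriving the Sequential and Parallel Bounds

*Proof of Theorem 1.* Assume first that $\ell\ge18$ and that $N$ exceeds a sufficiently large absolute constant. Choose $W\subseteq V$ at random with density $1/64$. Below, $\|\cdot\|_p$ denotes the $L^p$ norm over this choice.

Put $d_v=|D_v|$ for small vertices and $d_v=2$ for all others. A vertex has at most $d_v^2$ links. Lemma 3 gives $\|d_v\|_3\le5/2$, so $\|d_v^2\|_{3/2}<7$.

Suppose that $\sigma$ has $a_\sigma\le3M$ events, of which $a'_\sigma$ are non-initial. These numbers do not depend on $W$. Minkowski's inequality gives $\|m_\sigma\|_{3/2}\le7a_\sigma$ and $\|q_\sigma\|_{3/2}\le7a'_\sigma$. Together with Hölder's inequality, this yields
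$$\mathbb E\,m_\sigma\le7a_\sigma,\qquad \mathbb E\,m_\sigma^{3/2}\le33\,a_\sigma\sqrt M,\qquad \mathbb E\,q_\sigma\sqrt{m_\sigma}\le33\,a'_\sigma\sqrt M .$$

By Markov's inequality, $\Gamma$ and $\Lambda$ are both at most four times their expectations with probability at least $1/2$. Also, $n\ge N/128$ with probability greater than $1/2$. Fix a set $W$ with all three properties. The event counts of Section 2.4 give

$$\begin{aligned}
\text{sequential:}&\quad \Gamma\le132\sqrt M\,R, &&\Lambda\le28R,\\
\text{parallel:}&\quad \Gamma\le132\sqrt M\,(R+PM), &&\Lambda\le132\sqrt M\,R .
\end{aligned}$$

Let
$$g=\Big\lfloor\tfrac18\min\{\ell/2-1,\;N/128\}\Big\rfloor .$$
Then $1\le g\le n/8$ and $g=\Omega(\ell)$. Simple $s$–$t$ paths with $8g$ interior indices in $W$ are test paths. By Lemmas 5 and 7,
$$\Gamma=\Omega(N^3)\qquad\text{or}\qquad\Lambda=\Omega(\ell N^2),$$
with absolute constants.

**Sequential machine.** We obtain $R=\Omega(N^3/\sqrt M)$ or $R=\Omega(\ell N^2)$. Since $Q\ge1$, we have $R\le7Q$, and (a) follows.

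It remains to treat $3\le\ell<18$ and bounded $N$. Every edge inside $V$ lies on an $s$–$t$ path with three edges. By (Y2), an input holding that edge must be loaded. So $Q\ge\binom{N-2}2$, which suffices in these cases.

**Parallel machine.** We obtain $R+PM=\Omega(N^3/\sqrt M)$ or $R=\Omega(\ell N^2/\sqrt M)$. The hypothesis on $M$ says that $PM\le c^{3/2}N^3/\sqrt M$. For small $c$, the term $PM$ can be absorbed. As $\ell\le N$, both cases give $R=\Omega(\ell N^2/\sqrt M)$.

For small $c$, the same hypothesis forces $N$ and $N/\sqrt M$ to be large. This justifies our assumption on $N$ and gives $R>1$, so again $R\le7Q$. This proves (b). ∎

**Note.** *After Lemma 2, the proof uses only derivations, (Y1), and (Y2). So the bounds with $\ell=N$ also hold for every constant-free $(\min,+)$ circuit that computes the $s$–$t$ distance under nonnegative weights. There a derivation takes one argument of a minimum and both arguments of a sum. For (Y1), put weight $0$ on the edges of a yield and $1$ elsewhere. For (Y2), put weight $1$ on a path and $N$ elsewhere.*

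## 6 Matching Schedules

The algorithms that meet Theorem 1 are classical.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $C\le M\le N^2$ and $1\le\ell\le N$. Smooth cDAGs accurate to order $\ell$ can be scheduled with $O(N^2\min\{\ell,N/\sqrt M\})$ sequential transfers. If $PM\ge CN^2$, they can be scheduled with $O(\ell N^2/\sqrt M)$ parallel transfers in total, from a suitable initial placement. The schedules approximate the whole solution vector.*

*Proof.* On our test family, Jacobi iteration is $x^{(0)}=b$, $x^{(k+1)}=b+Yx^{(k)}$. After $\ell$ steps, its truncation error is $O(\|Y\|^{\ell+1})$. All terms are nonnegative, so rounding changes each component by a bounded factor. Thus (1) holds. A sequential step costs $O(N^2)$ transfers.

In parallel, divide $A$ into square tiles of side $\lfloor\sqrt M/2\rfloor$ and give each tile its own processor. There are $O(N^2/M)$ tiles. In each step, a tile receives a piece of the iterate and passes on a vector of partial sums. This costs $O(\sqrt M)$ words per tile, and $O(N^2/\sqrt M)$ words per step.

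Blocked elimination without pivoting, followed by two substitutions, costs $O(N^3/\sqrt M)$ sequential transfers. It consists of $O((N/\sqrt M)^3)$ operations on tiles of side $\Theta(\sqrt M)$, each moving $O(M)$ words. On our family, the pivots stay near $1$. Every off-diagonal entry and every solution component is a sum of terms of one sign. Hence $\hat x_t\asymp x_t$, and the output is accurate to every order.

On the sequential machine, use the cheaper of the two methods. ∎

Table 2 collects the costs in the ranges where both theorems apply.

| Order of accuracy | Sequential I/O | Total parallel I/O |
|---|---|---|
| $18\le\ell\le N/\sqrt M$ | $\Theta(\ell N^2)$ | $\Theta(\ell N^2/\sqrt M)$ |
| $\max\{18,N/\sqrt M\}\le\ell\le N$ | $\Theta(N^3/\sqrt M)$ | $\Theta(\ell N^2/\sqrt M)$ |
| every order | $\Theta(N^3/\sqrt M)$ | $\Theta(N^3/\sqrt M)$ |

*Table 2: Optimal I/O cost over all smooth cDAGs.*

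The parallel entry of the last row is attained by 2.5D elimination [17, 23], which also spreads the volume evenly, with $O(N^3/(P\sqrt M))$ words per processor.

**Note.** *The parallel bound in [17] is a sequential bound divided by $P$. That route is not available for our problem. In the first row of Table 2, the sequential cost exceeds the total parallel cost by a factor of order $\sqrt M$. Segments of different processors overlap in time and can feed each other repeatedly, which is why Lemma 7 needs two kinds of tickets.*

## 7 Related Work

**Bounds for prescribed operations.** Pebbling and projection methods [1, 13, 14, 17, 18, 21] start from a cDAG or an iteration space. They often give sharp constants, which our method does not. Elango et al. [10] analyze the cDAGs of particular iterative solvers. Semiring models [22] cover all algorithms for a matrix product because every elementary product must be formed. The matrix–vector complexity of $Ax=b$ [9] is also independent of the algorithm, but it counts queries to $A$ rather than words moved. We know of no earlier $\Omega(N^3/\sqrt M)$ bound for a single solve over a class of cDAGs as broad as ours.

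**Accuracy and complexity.** Miller [20] showed that componentwise stability forces $N^3$ multiplications in polynomial algorithms for matrix multiplication. Lemma 2 follows his idea that an error bound constrains the structure of an algorithm. Treating rounding errors as independent variables is also central to the work surveyed in [8]. Entrywise accurate solvers for diagonally dominant systems are studied in [4], where small solution components represent small probabilities.

**Paths and monotone computation.** Derivation trees and the exchange of subtrees are standard tools for semiring circuits [15, 16]. The closest precursor of Lemma 7 is Eppstein's lower bound for non-adaptive edge relaxations [11], which also tests a fixed sequence of operations on a random path. In that model, each operation extends a path from the source by one edge. Lemmas 3–6 are what allow us to handle arbitrary intermediate words and joins in the interior. Lemma 3 builds on the reverse Sauer inequality [3]. Lemma 6 uses the separation of high and low degrees familiar from triangle listing [5], together with a Kraft-type inequality of the kind used in encoding arguments [6, 19].

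## 8 Conclusions

We have determined, up to constant factors, the I/O cost of a single dense linear solve over all smooth straight-line algorithms with a given order of componentwise accuracy, in the memory ranges of Theorems 1 and 2. Within this class, the cost $N^3/(P\sqrt M)$ of parallel LU factorization is already the cost of one accurate component of one solution. When truncation error is allowed, the better of Jacobi iteration and elimination minimizes total I/O up to a constant factor.

The proof uses arbitrarily small entries, so it assumes an unbounded exponent range. It gives no bound for normwise accuracy, or for algorithms whose dataflow adapts to the magnitudes of off-diagonal entries. It also leaves open whether an accurate solver can beat the leading constant $2/3$ of the LU lower bound.
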